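# Exact Bilinear Separation of Planted Random Point Sets by Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett and Mangasarian reduced the separation of two point sets in $R^n$ by two planes to bilinear programming. Their algorithms are guaranteed to find only stationary points, yet they solved every random test problem tried. We give an algorithm that provably reaches a global minimum on such problems. Let $N$ standard Gaussian points be labeled by a wedge, a double wedge or a polyhedron with $k$ facets. If $N\ge Cn$, a bounded number of linear programs separates all $N$ points by the same number of planes, except with probability exponentially small in $n$. The constants depend on the configuration of the planes, but not on $n$ or $N$. For points on the unit sphere labeled by two planes through the origin at acute angle $\varphi$, $O(\log^2N)$ linear programs suffice, with the same probability, unless $N\varphi/n$ lies between two absolute constants.

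## 1 Introduction

Suppose that two finite sets $\mathcal A$ and $\mathcal B$ in $R^n$ can be strictly separated by two planes. When will a few linear programs find such planes? Bennett and Mangasarian [3, Theorem 3.1] showed that the separations correspond to the zero minima of three bilinear programs. With $\hat x=(x,1)$, the program that encloses $\mathcal A$ in a wedge is

$$\min\Big\{\sum_{b\in\mathcal B}z^1_bz^2_b\ \Big|\ w_j\hat a\ge1,\ \ w_j\hat b+1\le z^j_b,\ \ z^j_b\ge0\quad(a\in\mathcal A,\ b\in\mathcal B,\ j=1,2)\Big\}.\tag{1}$$

The second program exchanges $\mathcal A$ and $\mathcal B$. The third has coupled constraints and describes the double wedge, or exclusive-or. The algorithms of [3, Theorems 2.1 and 2.2] stop or accumulate at points satisfying a necessary optimality condition, and such points need not separate the sets. Nevertheless an implementation solved all 140 test problems in which random points on a sphere were labeled by two planes through the origin.

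Any guarantee of efficient global solution needs an assumption on the data. The general problem is NP-complete [5, 17] and W[1]-hard in the dimension [12]. The recent subexponential learning algorithms for arbitrary distributions [1, 15] return classifiers that need not be pairs of planes.

Much more is known for random points. Baum [2], Blum and Kannan [4] and Vempala [21] learn intersections of halfspaces to a prescribed error. Tikhonov and Vasilyan [20] find a function of $k$ halfspaces within a prescribed additive error of the best one. Damian, Lee and Bruna [10] give sharp sample sizes for estimating the span of the normals. Closest to our setting, Chen and Yuan [8] locate two parallel planes, symmetric about the origin, to within $O((n/N)\log^2(N/n))$ from $N$ Gaussian points.

All these guarantees are approximate, whereas a zero minimum of (1) allows no misclassified point. Approximate planes decide which plane is responsible for a given point, unless the point is close to both. For two crossing planes known to accuracy $n/N$, about $n^2/N$ points remain in doubt. An argument that needs every decision to be right therefore calls for $N$ of order $n^2$. We know of no earlier guarantee of exact separation with $N$ a large constant multiple of $n$.

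We obtain one by showing that the decisions need not all be right. Section 2 proves that the linear programs still have zero minima after every sufficiently light set of wrong decisions, and that the wrong decisions of our algorithm are light enough. Section 3 deduces the main result, Theorem 3.1: for Gaussian points, a fixed configuration of planes and $N\ge Cn$, a bounded number of linear programs yields a global minimum with high probability. This covers all three programs of [3], with arbitrary offsets, as well as polyhedra with $k$ facets. Section 4 treats the test model of [3] with constants independent of the angle. The Appendix supplies the approximate planes. In both theorems a range of $N$ of bounded ratio is left uncovered.

We close this section with notation. The scalar product is $xy$, the Euclidean norm is $|x|$, a prime denotes transposition, and $t_+=\max\{t,0\}$. A *plane* is a unit vector $u\in R^{n+1}$, identified with $\{x\mid u\hat x=0\}$. Its first $n$ components form its *normal*. *Gaussian points* are independent with law $N(0,I_n)$, and $\mathbb E[f;Y]$ is the integral of $f$ over the event $Y$. We take $n\ge8$ and $k\ge2$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$. The Chernoff and Bernstein inequalities are those of [7, Chapter 2]. Work is counted in linear programs, singular value decompositions and exact operations on real numbers.

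## 2 Linear Programs with Wrongly Assigned Points

We begin with a single plane. The next theorem says that Gaussian points stay linearly separable after some labels near the plane are changed, even if the changes depend on all the data. Its core is a weighted form of Kashin's inequality for random subspaces [14].

We use Gordon's theorem [13]. Let $G$ be an $m\times N$ standard Gaussian matrix, let $T$ be a nonempty closed subset of the unit sphere of $R^N$, and let $h\sim N(0,I_N)$. Then, with probability at least $1-e^{-t^2/2}$,

$$\min_{\mu\in T}|G\mu|\ \ge\ \sqrt{m-1}-\mathbb E\max_{\mu\in T}h\mu-t.\tag{2}$$

**Theorem 2.1 (Separability after wrong assignments)** *Let $u$ be a plane whose normal has length at least $\beta>0$, and let $x_1,\dots,x_N$ be Gaussian points. With probability at least $1-2e^{-n/96}$, the following holds for all $\sigma\in\{-1,0,1\}^N$ simultaneously. If*

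$$\sum_i(-\sigma_i\,u\hat x_i)_+^2\ \le\ \Big(\frac{\beta}{256}\Big)^2\frac{n^3}{N^2},\tag{3}$$

*then some $w\in R^{n+1}$ satisfies $\sigma_iw\hat x_i\ge1$ whenever $\sigma_i\ne0$. If the last component of $u$ is zero, that of $w$ can be taken to be zero.*

**Proof.** Put $t_i=u\hat x_i$, and let $g_i\in R^{n-1}$ be the component of $x_i$ orthogonal to the normal of $u$. The matrix $G$ with columns $g_i$ is standard Gaussian and independent of the $t_i$. Define

$$\lambda=\frac{32N}{\beta n},\qquad T=\Big\{\mu\in R^N\ \Big|\ |\mu|=1,\ \sum_i|t_i||\mu_i|\le\frac{\sqrt n}{4\lambda}\Big\}.$$

We first show that $T$ misses the null space of $G$ with the stated probability.

The density of $t_i$ is at most $1/(\beta\sqrt{2\pi})$. Hence $Z=\sum_ie^{-\lambda^2t_i^2/2}$ has mean at most $N/(\beta\lambda)=n/32$. By Chernoff's inequality, $Z\le n/16$ except with probability $e^{-n/96}$. Fix such $t_i$, and suppose that $T$ is nonempty. For $\mu\in T$,

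$$h\mu\le\lambda\sum_i|t_i||\mu_i|+\Big(\sum_i(|h_i|-\lambda|t_i|)_+^2\Big)^{1/2}.$$

For $a\ge0$ we have

$$\mathbb E(|h_i|-a)_+^2=\frac{2}{\sqrt{2\pi}}\int_0^\infty v^2e^{-(v+a)^2/2}\,dv\le e^{-a^2/2}.$$

Thus $\mathbb E\max_Th\mu\le\sqrt n/4+\sqrt Z\le\sqrt n/2$. Apply (2) with $t=\sqrt n/3$. Since $\sqrt{n-2}>5\sqrt n/6$, we get $G\mu\ne0$ on $T$ except with probability $e^{-n/18}$.

Now let $\sigma$ satisfy (3), and suppose that the system

$$\sigma_i(t_i+g_iv)>0\qquad(\sigma_i\ne0)$$

has no solution $v\in R^{n-1}$. By Motzkin's theorem of the alternative [16], there is a unit vector $p\ge0$, supported where $\sigma_i\neq0$, such that

$$\sum_i p_i\sigma_ig_i=0,\qquad\sum_i p_i\sigma_it_i\le0.$$

Put $\mu_i=p_i\sigma_i$. Then $G\mu=0$, and by (3) and the Cauchy–Schwarz inequality,

$$\sum_i|t_i||\mu_i|=\sum_ip_i\sigma_it_i+2\sum_ip_i(-\sigma_it_i)_+\le\frac{\beta n^{3/2}}{128N}=\frac{\sqrt n}{4\lambda}.$$

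So $\mu\in T$, a contradiction. A solution $v$ therefore exists. Regard it as a vector in $R^n$ orthogonal to the normal, and take for $w$ a large multiple of $u+(v,0)$. □

We turn to several planes.

**Definition 2.1 (Patterns and separations)** *A **pattern** consists of distinct planes $u_1,\dots,u_k$ with nonzero normals and a nonconstant **rule** $F:\{\pm1\}^k\to\{\pm1\}$. A point $x$ off the planes has signs $s_j(x)=\operatorname{sgn}u_j\hat x$ and label $y(x)=F(s(x))$. Plane $j$ is **pivotal** at $x$ if reversing $s_j(x)$ changes the value of $F$. We put $\omega=\min_{i\ne j}|u_i\pm u_j|$, the minimum being over both signs.*

*A **term** for the label $y$ is a vector $\tau\in\{-1,0,1\}^k$ such that $F(s)=y$ for every $s$ that agrees with the nonzero entries of $\tau$. Vectors $w_1,\dots,w_k\in R^{n+1}$ **separate** a labeled set if each of its points $x$ has a term $\tau$ for its label with $\tau_jw_j\hat x\ge1$ whenever $\tau_j\ne0$.*

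Let $\mathcal A$ and $\mathcal B$ consist of the points labeled $1$ and $-1$. For $k=2$ we call conjunction, its negation and $s_1s_2$ the three *bilinear rules*. For these rules, separation is precisely system (6), (7) or (8) of [3]. By [3, Lemma 3.1 and Theorem 3.1], a separation gives a zero, and hence global, minimum of the corresponding bilinear program.

Let $W=(w_1,\dots,w_k)$ be a tuple of unit vectors. Its *error* is

$$\varepsilon=\Big(\sum_j|w_j-u_j|^2\Big)^{1/2}.$$

The *margin* of a term $\tau$ at $x$ is $\min\{\tau_jw_j\hat x\mid\tau_j\neq0\}$. We say that $W$ *assigns* to $x$ the term $\tau(x)$ for $y(x)$ of largest margin. Ties are broken by a fixed order in which terms with fewer nonzero entries come first. This is a version of the classical least-change rule for committee machines [18].

For the analysis, let $E$ be the span of the normals of all $u_j$ and $w_j$. Let $P$ be the orthogonal projection onto $E$, and put $\rho(x)=|(Px,1)|$. Then $\tau(x)$ depends only on $Px$, and $|(w_j-u_j)\hat x|\le\varepsilon\rho(x)$. We call $x$ *near* plane $j$ if $|u_j\hat x|\le2\varepsilon\rho(x)$.

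**Lemma 2.1** *Let $x$ lie on none of the planes $u_j$, and let $\tau=\tau(x)$.*

*(a) If $\tau_ju_j\hat x<0$ or $\tau_jw_j\hat x<0$, then $x$ is near plane $j$.*

*(b) If $x$ is near no plane $i\ne j$, then $\tau_ju_j\hat x\ge0$. If in addition $j$ is pivotal at $x$, then $\tau_j=s_j(x)$.*

**Proof.** Put $D=\varepsilon\rho(x)$ and $s=s(x)$. The term $s$ has margin at least $-D$, and hence so does $\tau$. If $\tau_ju_j\hat x<0$, then $0>\tau_ju_j\hat x\ge-2D$. If $\tau_jw_j\hat x<0$, then $|w_j\hat x|\le D$ and so $|u_j\hat x|\le2D$. This proves (a).

Under the hypothesis of (b), part (a) shows that the nonzero $\tau_i$ with $i\ne j$ agree with $s$. If $j$ is pivotal, the vector obtained by reversing $s_j$ has the other label and cannot agree with $\tau$. Hence $\tau_j=s_j$. If $j$ is not pivotal, replacing $s_j$ by $0$ gives a term of margin greater than $D$. The margin of $\tau$ then exceeds $D$, so $\tau_j=0$ or $\tau_ju_j\hat x>0$. □

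Thus a wrongly assigned point is near two planes. Such points are rare.

**Lemma 2.2** *For fixed $W$ and a Gaussian point $x$,*

$$\mathbb E[e^{\rho^2/8};\ x\text{ near plane }j]\le C_k\varepsilon,\qquad\mathbb E[e^{\rho^2/8};\ x\text{ near two planes}]\le C_k\varepsilon^2/\omega,$$

*where $C_k$ depends only on $k$.*

**Proof.** Let $r=\dim E\le2k$. The point $\zeta=(Px,1)/\rho$ lies on the upper unit hemisphere of $E\times R$. Its density with respect to surface measure is $(2\pi)^{-r/2}\rho^{r+1}e^{-(\rho^2-1)/2}$. The product of this density and $e^{\rho^2/8}$ is bounded in terms of $k$, so it suffices to bound surface measures.

The surface measure of a set is $r+1$ times the volume of the cone joining it to the origin. Nearness to plane $j$ means $|u_j\zeta|\le2\varepsilon$, so the corresponding cone lies in the unit ball and in a slab of width $4\varepsilon$. This gives the first bound. Two such slabs meet the span of $u_i,u_j$ in a parallelogram of area $16\varepsilon^2/\sin\theta$, where $\sin\theta=|u_i-u_j||u_i+u_j|/2\ge\omega/\sqrt2$. Summing over the pairs gives the second bound. □

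Suppose that $\mathbb E[e^{\rho^2/8};Y]\le p$ for a set $Y\subset R^n$. Then $\mathbb E\exp(\rho^21_Y/8)\le e^p$. For $m$ Gaussian points, Markov's inequality gives

$$\sum_{x_i\in Y}\rho(x_i)^2\le8(mp+t)\quad\text{with probability at least }1-e^{-t}.\tag{4}$$

To use (4) we need $W$ to be independent of the points being assigned, and yet every point must be assigned. We therefore let each half of the data assign the other, as in statistical cross-fitting.

**Algorithm 2.1 (Cross assignment algorithm (CAA))** *Split the $N$ points by index into two halves. From each half alone compute a list of tuples $W$. For each choice of one tuple from each list:*

- *Assign terms $\tau(x_i)$ to the points of each half by the tuple computed from the other half.*
- *For $j=1,\dots,k$ solve the linear program*
$$\min_{w,z}\Big\{\sum_iz_i\ \Big|\ z\ge0,\ \ \tau_j(x_i)\,w\hat x_i+z_i\ge1\ \text{ whenever }\tau_j(x_i)\ne0\Big\}.\tag{5}$$
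- *Stop if all $k$ minima are zero. Their solutions then separate the points.*

**Theorem 2.2 (Exact termination of CAA)** *Given $k$, $\beta$ and $K$, there are $c,C$ with the following property. Let $N$ Gaussian points be labeled by a pattern whose normals have length at least $\beta$, and let $N\omega\ge Cn$. Outside an event of probability $Ce^{-cn}$, CAA finds a separation whenever each list contains a tuple of error at most $Kn/N$. If the $u_j$ pass through the origin, the same holds with the last component of $w$ fixed at zero in (5).*

**Proof.** Condition on the first half and its list. Let $W$ be the tuple of least error in that list, and suppose that $\varepsilon\le Kn/N$. By Lemma 2.1, a point with $\tau_ju_j\hat x<0$ is near plane $j$ and near another plane. By Lemma 2.2 and (4), except with probability $e^{-an}$ we have for all $j$

$$\sum_{\text{second half}}(-\tau_j(x_i)u_j\hat x_i)_+^2\ \le\ 32K^2\frac{n^2}{N^2}\Big(C_kK^2\frac{n^2}{N\omega}+an\Big).$$

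Take $a=(\beta/256)^2/(128K^2)$. If $N\omega\ge C_kK^2n/a$, the right side is at most half the right side of (3).

The same argument applies with the halves exchanged. By a union bound, the two best tuples then produce vectors $\sigma=(\tau_j(x_i))_i$ satisfying (3) for every $j$. Apply Theorem 2.1 to each $u_j$. Its conclusion holds for all $\sigma$ at once, so the dependence of $\sigma$ on the points does not matter. All $k$ programs (5) therefore have zero minima. The exceptional probability is at most $2e^{-an}+2ke^{-n/96}$. □

## 3 Global Solution of the Bilinear Programs for Gaussian Points

It remains to produce the lists. For a given pattern, let $V$ be the span of the normals of the $u_j$. Define the $(n+1)\times n$ matrices

$$J=\mathbb E\,\hat xx',\qquad M=\mathbb E\,[y(x)(\hat xx'-J)].$$

The label is independent of the component of $x$ orthogonal to $V$, so $M$ vanishes on $V^\perp$.

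**Definition 3.1 (Regular pattern)** *For $0<\kappa\le1$, a pattern is $\kappa$-regular if:*

*(R1) $\omega\ge\kappa$.*

*(R2) Each plane $j$ contains a point $p_j$ with $|p_j|\le1/\kappa$ such that the open ball of radius $\kappa$ about $p_j$ meets no other plane, and $j$ is pivotal in this ball.*

*(R3) $|Mv|\ge\kappa|v|$ for all $v\in V$.*

Projecting $p_j$ onto $V$ preserves (R2). Hence regularity depends only on the pattern induced in $V$, a space of dimension at most $k$. It is unaffected by rotations and by the dimension $n$. Condition (R2) also implies that the normals have length at least $\kappa/2$.

Part (i) of the next proposition is a form of Vempala's observation that restriction to a convex set reduces Gaussian variance [21]. Part (ii) uses Chow's argument for threshold functions [9].

**Proposition 3.1 (Regularity of polyhedra and double wedges)** *A pattern is $\kappa$-regular for some $\kappa>0$ in each of these cases:*

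*(i) $F$ is conjunction or its negation, and $\{x\mid u_j\hat x\ge0,\ j=1,\dots,k\}$ is a polyhedron with nonempty interior and $k$ facets.*

*(ii) $k=2$ and $F=s_1s_2$.*

*For a bilinear rule and two planes through the origin whose acute angle is at least $\varphi_0>0$, $\kappa$ can be chosen to depend only on $\varphi_0$.*

**Proof.** For small $\kappa$, (R1) holds because the planes are distinct. For (R2), take $p_j$ in the relative interior of facet $j$ in case (i), and off the other plane in case (ii).

For (R3), suppose that $Mv=0$ for a unit vector $v\in V$, and put $t=vx$. Then

$$\mathbb E\,yt=0,\qquad\mathbb E\,y(t^2-1)=0,\qquad\mathbb E\,yt(bx)=0\quad\text{for all }b\perp v.\tag{6}$$

(i) Let $h(t)$ be the Gaussian measure in $v^\perp$ of the section of the polyhedron at level $t$. Marginals of log-concave functions are log-concave [19], so $h$ is log-concave. Put $f=h-\mathbb Eh$. By (6), $\mathbb E\,fq=0$ for every polynomial $q(t)$ of degree at most two. The set $\{f>0\}$ is an interval, possibly empty or unbounded, so some nonzero such $q$ has $fq\ge0$. Hence $h=\mathbb Eh>0$ almost everywhere.

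Almost all sections therefore meet one fixed ball of $v^\perp$. The polyhedron thus contains points $tv+b$ with $b$ bounded and $t\to\pm\infty$. This forces every normal to be orthogonal to $v$, contradicting $v\in V$.

(ii) Here $y=\operatorname{sgn}q$, where $q=(u_1\hat x)(u_2\hat x)$. Let $\bar q$ be the Gaussian average of $q$ over $t$. The difference $q-\bar q$ is a linear combination of the polynomials in (6). Hence

$$\mathbb E|q|=\mathbb E\,y\bar q\le\mathbb E|\bar q|\le\mathbb E|q|.$$

Equality means that $q$ does not change sign on almost any line parallel to $v$. But one of the normals is not orthogonal to $v$. Almost every such line crosses that plane at a point off the other plane, and $q$ changes sign there. This is a contradiction.

For the last statement, (R1) and (R2) hold uniformly with unit vectors $p_j\in V$. The least singular value of $M$ on $V$ is a positive continuous function of the angle between the normals, which ranges over the compact interval $[\varphi_0,\pi-\varphi_0]$. □

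**Theorem 3.1 (Global minimum by a bounded number of linear programs)** *For every $k$ and $\kappa$ there are $c,C,\delta>0$ with the following property. Let $N\ge Cn$ Gaussian points in $R^n$ be labeled by a $\kappa$-regular pattern of $k$ unknown planes with a given rule $F$. Run CAA with the lists produced by Algorithm A.1 with parameter $\delta$. With probability at least $1-Ce^{-cn}$, it separates all $N$ points by $k$ planes with rule $F$. It uses at most $C$ linear programs (5), two singular value decompositions and $C(Nn+n^3)$ further operations.*

*In particular, for every fixed wedge or double wedge and $N\ge Cn$, it finds with this probability a global minimum of the corresponding bilinear program (13), (14) or (15) of [3].*

**Proof.** By Theorem A.1, each list has bounded length and, except with probability $Ce^{-n}$, contains a tuple of error at most $Kn/N$, where $K=K(k,\kappa)$. Apply Theorem 2.2 with $\beta=\kappa/2$ and $\omega\ge\kappa$. Forming the two matrices in Algorithm A.1 takes $O(n^3)$ operations. Its updates, and the assignments in CAA, take $O(Nn)$. The last statement follows from Proposition 3.1. □

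**Remark 3.1** *For $N\le n+1$ the points are almost surely affinely independent, so every assignment gives zero minima in (5). Only the range $n+1<N<Cn$ is left open. If $\kappa$ is unknown, one may try $\delta=1/2,1/4,\dots$, since a separation can be checked directly.*

**Remark 3.2** *For program (1), the successful assignment divides $\mathcal B$ into two parts, each linearly separable from $\mathcal A$. Use the indicator of the first part as the initial cost vector $z^2$ in Algorithm 2.1 of [3], and solve both of its linear programs to optimality. The first makes $z^1$ vanish on the first part, and the second then reaches $z^1z^2=0$. With this start, that algorithm finds a global minimum in one iteration.*

## 4 Planes Through the Origin

The constants of Theorem 3.1 deteriorate as two planes approach each other. For the test model of [3] we can make the dependence on the angle explicit. In this section a plane through the origin is identified with its unit normal.

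**Theorem 4.1 (Exact separation on the sphere)** *There are absolute constants $c,C$ and a randomized algorithm with the following property. Let $N\ge2$ independent uniform points on the unit sphere of $R^n$ be labeled by a given bilinear rule and two unknown planes through the origin. Let $\varphi\in(0,\pi/2]$ be the unknown acute angle between the planes. If*

$$N\varphi\le cn\qquad\text{or}\qquad N\varphi\ge Cn,$$

*then with probability at least $1-Ce^{-cn}$ the algorithm finds a zero minimum of the corresponding bilinear program. It uses $O(\log^2N)$ linear programs, $O(\log N)$ singular value decompositions and polynomially many further operations.*

**Proof.** The algorithm tries all the constructions below, skips any step that cannot be carried out, and checks the results. Multiplying the points by independent radii with the law of $|N(0,I_n)|$ makes them Gaussian and preserves their labels. A separation of the rescaled points by planes through the origin also separates the original points, after scaling.

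Let $\Omega$ be the double wedge of opening $\varphi$ between the planes. It has probability $\varphi/\pi$. Let $\ell(x)$ be the length of the projection of $x$ onto $V$. Then $\ell^2$ is chi-square with two degrees of freedom and is independent of the direction of that projection. On $\Omega$ we have $|u_1x|\le\varphi\ell(x)$.

There are two kinds of pattern. In the *narrow* case, one class occupies $\Omega$ or one of its two wedges. In the *wide* case, one class occupies the wedge $\{u_1x>0,\ u_2x>0\}$ with $u_1u_2=\cos\varphi$.

**The range $N\varphi\le cn$.** In the narrow case, Chernoff's inequality shows that the narrow class has fewer than $n$ points, except with probability $e^{-cn}$. Work with the original points. Almost surely any $n$ or fewer of them are linearly independent. A random vector $a$ orthogonal to the narrow class is therefore orthogonal to no other point. Scale it so that $|ax|\ge2$ on the other class. Then $w_1=(a,1)$ and $w_2=\pm(-a,1)$ separate the points, with the sign chosen according to the rule.

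In the wide case, let $\sigma_i=1$ inside the wedge and $\sigma_i=-1$ outside. These signs differ from $\operatorname{sgn}u_1x_i$ only on $\Omega$. Since $\mathbb E[e^{\ell^2/8};\Omega]=4\varphi/(3\pi)\le\varphi$, the argument for (4) gives, except with probability $e^{-n}$,

$$\sum_i(-\sigma_iu_1x_i)_+^2\le8\varphi^2(N\varphi+n)\le16c^2n^3/N^2.$$

For $c\le2^{-10}$ this implies (3) with $\beta=1$. By Theorem 2.1, one linear program finds a separation with $w_1=w_2$.

**The range $N\varphi\ge Cn$.** We construct from each half a list of $O(\log N)$ pairs, one of which has error at most $Kn/N$ with $K$ absolute. Theorem 2.2, with $\beta=1$ and $\omega\ge\varphi/2$, then completes the proof. Split the half into two quarters. Each probabilistic assertion below fails with probability at most $Ce^{-cn}$.

*Step 1: a rough normal.* From the first quarter compute at most three unit vectors $a$. For each class, take a unit minimizer of $|Xa|$, where the rows of $X$ are the points of that class. If the rule describes a wedge, also solve $ax\ge1$ for all points of the wedge class and normalize the solution. Write $a^\perp$ for the component of $a$ orthogonal to $u_1$. We claim that one of these vectors satisfies

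$$|a^\perp|\le10\varphi.\tag{7}$$

We may assume that $\varphi<1/10$.

In the narrow case, the narrow class has $m\ge cN\varphi$ points. Given $m$, they are independent with the conditional Gaussian law, and $|Xu_1|^2\le\varphi^2\sum\ell(x_i)^2\le4\varphi^2m$. Project these points onto $u_1^\perp$. The coordinate in $V$ has absolute value between $\ell\cos\varphi$ and $\ell$. The other coordinates are independent standard Gaussians. So the projected rows are subgaussian with an absolute constant, and their second moment matrix is at least the identity.

For $m\ge Cn$ such rows, the empirical second moment matrix is within $1/2$ of its mean in operator norm, except with probability $2e^{-cm}$ [22, Theorem 5.39 and Remark 5.40]. Therefore

$$\sqrt{m/2}\,|a^\perp|\le|Xa^\perp|\le|Xa|+|Xu_1|\le2|Xu_1|\le4\varphi\sqrt m,$$

which gives (7).

In the wide case, write $u_2=u_1\cos\varphi+v\sin\varphi$ with $v$ a unit vector orthogonal to $u_1$. The slab $\{2\varphi\le u_1x\le3\varphi\}$ has probability at least $\varphi/3$, so it contains at least $cN\varphi$ points. Condition on the slab. A point lies outside the wedge only if $vx<-1.9$, which has probability less than $0.03$. If a unit vector $a$ violates (7), then $ax<0$ whenever $a^\perp x<-0.3|a^\perp|$, which has probability greater than $0.38$. Thus the set $\{x\text{ in the wedge}\mid ax<0\}$ has conditional probability greater than $1/3$.

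These sets form a class of Vapnik–Chervonenkis dimension at most $n$. For such a class, $Cn$ independent points meet every member of probability greater than $1/3$, except with probability $e^{-n}$ [6]. Hence every unit vector that is positive on the wedge class satisfies (7).

*Step 2: enlarging the angle.* We use Gaussian rejection sampling, as in [11]. For each vector $a$ and each $\alpha\in\{1/2,1/4,\dots\}$ with $\alpha\ge1/N$, keep each point $x$ of the second quarter with probability

$$\exp\big(-(\alpha^{-2}-1)(ax)^2/2\big).$$

A point is kept with overall probability $\alpha$. With $S=I-(1-\alpha)aa'$, the vectors $S^{-1}x$ formed from the kept points are standard Gaussian. They are labeled by the planes with normals $Su_1$ and $Su_2$. Run Algorithm A.1 on them, and replace each output plane $(b,\gamma)$ by the normalization of $(S^{-1}b,\gamma)$. The union of these outputs is our list.

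Consider the run in which $a$ satisfies (7) and $\varphi/4\le\alpha\le\varphi/2$. The sine of the angle between $a$ and either $u_j$ is at most $11\varphi$. Hence $\lambda_j=|Su_j|\le\alpha+11\varphi\le12\varphi$. Since $S$ multiplies two-dimensional areas by at least $\alpha$, the sine of the angle between $Su_1$ and $Su_2$ is at least

$$\frac{\alpha\sin\varphi}{144\varphi^2}\ge10^{-3}.$$

By Proposition 3.1, the new pattern is $\kappa$-regular with $\kappa$ absolute, and we fix $\delta$ accordingly. At least $cN\varphi$ points are kept. Theorem A.1 therefore yields a pair

$$(b_j,\gamma_j)=(Su_j/\lambda_j+d_j,\ \gamma_j),\qquad|(d_j,\gamma_j)|\le\eta:=\frac{K_0n}{N\varphi},$$

with $K_0$ absolute. Now

$$\lambda_j(S^{-1}b_j,\gamma_j)=(u_j,0)+\lambda_j(d_j,\gamma_j)+\lambda_j(\alpha^{-1}-1)(ad_j)\,(a,0).$$

The second summand has norm at most $12\varphi\eta$. The third has norm at most $48\eta$, and its component orthogonal to $(u_j,0)$ has norm at most $528\varphi\eta$. When $N\varphi/n$ is large, the component of the sum along $(u_j,0)$ is at least $1/2$. After normalization the error is therefore $O(\varphi\eta)=O(n/N)$, as required. □

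**Remark 4.1** *In [3] the two normals are independent and uniform, so $\varphi\ge\pi/4$ except with probability $Ce^{-cn}$. Theorem 4.1 thus covers that model whenever $N\ge Cn$. We have not optimized the constants, and we do not claim that the particular sizes tested in [3] meet this condition.*

## 5 Conclusion

For Gaussian points labeled by a fixed wedge or double wedge, a bounded number of linear programs reaches a global minimum of the Bennett–Mangasarian program with high probability, once $N$ exceeds a constant multiple of $n$. The same method separates exactly by a polyhedron with a fixed number of facets. The assignment of points to planes need not be recovered, because the linear programs absorb the wrong assignments near the intersections of the planes. For two planes through the origin, the only sizes not covered are $cn<N\varphi<Cn$. Whether exact separation can be found efficiently throughout that range remains open.

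## A Approximate Location of the Planes

Here we construct the lists used above. The spectral start follows Vempala [21]. It is followed by perceptron corrections, in the manner of Chen and Yuan's method for parallel planes [8]. Constants $c,C$ in this appendix depend only on $k$ and $\kappa$.

**Algorithm A.1 (Spectral start and batch corrections)** *Given $m$ labeled points and $0<\delta\le1/2$, put $\theta=1-\delta^2$ and $\varepsilon_l=\delta\theta^l$. Form disjoint batches of sizes*

$$m_*=\lceil n/\delta^3\rceil,\qquad m_l=\Big\lceil\frac{n(L-l)}{\delta\varepsilon_l}\Big\rceil\quad(l=0,\dots,L-1),$$

*where $L\ge0$ is the largest integer for which the total is at most $m$.*

- *Let $\tilde M$ be the mean of $y(x)(\hat xx'-J)$ over the batch of size $m_*$. Let $\tilde V$ be the span of its leading $\min\{k,n\}$ right singular vectors.*
- *Choose a $\delta/(2\sqrt k)$-net of the unit sphere of $\tilde V\times R$, of size bounded in terms of $k$ and $\delta$. Start from every $k$-tuple $W$ of net points.*
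- *For $l=0,\dots,L-1$, assign terms to batch $l$ by the current $W$. Put $g_j(x)=\tau_j(x)\hat x$ if $\tau_j(x)w_j\hat x<0$, and $g_j(x)=0$ otherwise. Replace each $w_j$ by the normalization of $w_j+\delta\bar g_j$, where $\bar g_j$ is the batch mean of $g_j$.*

*Discard any run that produces a zero vector, and output the list of final tuples.*

**Lemma A.1** *Let the pattern be $\kappa$-regular, and let $W$ be fixed with error $\varepsilon\le c$. Put $d_j=w_j-u_j$. Then, for some $c_1=c_1(k,\kappa)>0$,*

$$|\mathbb Eg_j|\le C\varepsilon,\qquad\sum_jd_j\,\mathbb Eg_j\le-c_1\varepsilon^2.\tag{8}$$

*For a batch of $m'$ Gaussian points and $t\ge n$, with probability at least $1-Ce^{-t}$,*

$$|\bar g_j-\mathbb Eg_j|\le C\big(\sqrt{\varepsilon t/m'}+t/m'\big)\qquad(j=1,\dots,k).\tag{9}$$

**Proof.** The scalar multiplying $\hat x$ in $g_j$ depends only on $Px$. By Lemma 2.1(a), it vanishes unless $x$ is near plane $j$. Hence $|\mathbb Eg_j|\le\mathbb E[\rho;\ x\text{ near plane }j]\le C\varepsilon$ by Lemma 2.2.

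Let $H_j$ be the set where $j$ is pivotal and $w_j\hat x$, $u_j\hat x$ have opposite signs. Suppose that $x$ is not near two planes. If $g_j\ne0$, Lemma 2.1 gives $\tau_ju_j\hat x\ge0>\tau_jw_j\hat x$, so $d_jg_j=-|d_j\hat x|$. If $x\in H_j$, then $x$ is near plane $j$, and Lemma 2.1(b) gives $\tau_j=s_j$, so $g_j\ne0$. For points near two planes we use $|d_jg_j|\le|d_j\hat x|\le\varepsilon\rho$ and Lemma 2.2. Altogether,

$$d_j\,\mathbb Eg_j\le-\mathbb E[\,|d_j\hat x|;H_j]+C\varepsilon^3.$$

So (8) will follow from

$$\mathbb E[\,|d_j\hat x|;H_j]\ge c|d_j|^2.\tag{10}$$

To prove (10), work in $E$ and drop the index $j$. Take $p\in V$ as in (R2), and let $\nu$ be the unit normal of $u$. Let $\Gamma$ be the disc of radius $\kappa/2$ about $p$ in the plane $u$ within $E$. It is a single point if $\dim E=1$.

Since $u$ and $w$ are unit vectors and $|d|\le1$, there is a unit vector $z\in E\times R$ with $zu=0$ and $dz\ge|d|/2$. Write $z=\gamma\hat p+(v,0)$. Then $|\gamma|\le1$, $|v|\le2/\kappa$ and $v\perp\nu$. Consequently the affine function $f(q)=d\hat q=w\hat q$ on $\Gamma$ has either its value at $p$ or its gradient of magnitude at least $c|d|$. It follows that $|f|\ge c_2|d|$ on a fixed fraction of $\Gamma$.

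For $q$ in that part of $\Gamma$, consider the points

$$x=q-a\operatorname{sgn}(f(q))\,\nu,\qquad0<a<\min\{\kappa/2,\ c_2|d|/2\}.$$

They lie in the ball of (R2). The value $w\hat x$ has the sign of $f(q)$ and magnitude at least $c_2|d|/2$, while $u\hat x$ has the opposite sign. So $x\in H$ and $|d\hat x|\ge c_2|d|/2$. The Gaussian density of $E$ is bounded below on the ball, so these points have probability at least $c|d|$. This proves (10).

For (9), split $g_j$ into its components in $E\times R$ and in $E^\perp$. The first component has at most $2k+1$ coordinates. Each is bounded by $\rho$ and vanishes unless $x$ is near plane $j$. Since $\rho^r\le r!\,e^2e^{\rho^2/8}$, Lemma 2.2 bounds the $r$th absolute moment of each coordinate by $C\varepsilon\,r!$. Bernstein's inequality gives (9) for this component.

Given the projections $Px_i$, the batch mean of the second component is $\sqrt Q/m'$ times a standard Gaussian vector in $E^\perp$, where $Q$ counts the nonzero summands. By (4) and $\rho\ge1$, we have $Q\le C(\varepsilon m'+t)$ except with probability $e^{-t}$. The Gaussian vector has norm at most $\sqrt n+\sqrt{2t}\le3\sqrt t$ except with probability $e^{-t}$. This gives (9). □

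**Theorem A.1 (Accuracy of the list)** *There is $\delta_0=\delta_0(k,\kappa)>0$ such that each $\delta\le\delta_0$ has a constant $K=K(\delta)$ with the following property. If $m\ge Kn$ Gaussian points are labeled by a $\kappa$-regular pattern, then with probability at least $1-Ce^{-n}$ the output of Algorithm A.1 contains a tuple of error at most $Kn/m$. The length of the list is bounded in terms of $k$ and $\delta$.*

**Proof.** For unit vectors $a\in R^{n+1}$ and $b\in R^n$, the variable $y(x)((a\hat x)(bx)-a'Jb)$ is subexponential with an absolute constant. Bernstein's inequality and a union bound over $1/4$-nets of the two spheres give, except with probability $2e^{-n}$,

$$\|\tilde M-M\|\le C\sqrt{n/m_*}\le C\delta^{3/2}.$$

Since $M$ has rank at most $k$, all singular values of $\tilde M$ after the $k$th are at most $\|\tilde M-M\|$. By (R3), each unit vector $v\in V$ equals $M'z$ for some $z$ with $|z|\le1/\kappa$. Its distance from $\tilde V$ is therefore at most $2\|\tilde M-M\|/\kappa$. So each $u_j$ is within $C\delta^{3/2}$ of the unit sphere of $\tilde V\times R$. For small $\delta$, some starting tuple has error at most $\delta=\varepsilon_0$. We follow that tuple.

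Suppose that its error before step $l$ is $\varepsilon\le\varepsilon_l$. By (8), for small $\delta$,

$$\sum_j|d_j+\delta\,\mathbb Eg_j|^2\le(1-2c_1\delta+C\delta^2)\varepsilon^2\le(1-c_1\delta/2)^2\varepsilon_l^2.$$

Batch $l$ is independent of the current tuple. Apply (9) with $t=n(L-l)$. Since $t/m_l\le\delta\varepsilon_l$, we get $|\bar g_j-\mathbb Eg_j|\le C\sqrt\delta\,\varepsilon_l$. Before normalization, the error is thus at most $(1-c_1\delta/2+C\delta^{3/2})\varepsilon_l$.

Each vector $v=w_j+\delta\bar g_j$ has length at least $1-C\delta^2$. The identity

$$|v-u_j|^2=(|v|-1)^2+|v|\,\big|v/|v|-u_j\big|^2$$

shows that normalization multiplies the error by at most $1+C\delta^2$. For $\delta\le\delta_0$, the new error is at most $(1-\delta^2)\varepsilon_l=\varepsilon_{l+1}$. The failure probabilities of all steps sum to at most $C\sum_{i\ge1}e^{-ni}\le Ce^{-n}$. Outside these events the final error is at most $\varepsilon_L$.

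Finally, by the choice of $L$, a schedule with $L+1$ steps would need more than $m$ points. Hence

$$m<\frac{2n}{\delta^3}+\frac{2n}{\delta\varepsilon_{L+1}}\sum_{i\ge1}i\theta^i\le\frac{Kn}{\varepsilon_L}$$

for a constant $K=K(\delta)\ge2/\delta^3$. Thus $\varepsilon_L\le Kn/m$. □
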